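\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\fnorm}[1]{\lVert #1\rVert_{F}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}

\title{An Exact Threshold for Relearning Spurious Correlations\\ Under Gradient Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient projection is meant to stop a fine-tuned model from acquiring a spurious correlation: a few weight directions are identified once and deleted from every update. Its guarantees are first-order, and in experiments the unwanted behaviour sometimes returns. We determine how many directions must be deleted. To any smooth network that can fit its data to first order we attach an integer $\iota$. Under \emph{every} projection that removes at most $\iota$ directions, noisy gradient descent fits \emph{every} nearby target, spurious part included, to accuracy $\eps$ in time $\tilde O(1/\eps)$. One direction already causes this delay, and $\iota+1$ directions can cause a polynomially longer one. The threshold is essentially the number of hidden neurons. For a linear network with $L$ layers and $H$ hidden neurons it equals $H-L+1$, and holding a nonzero pretrained correlation fixed takes exactly $H+1$ directions. An unsupervised projection of that size removes the correlation from the trained linear network while preserving the task. For nonlinear networks that are nondegenerate on $n$ inputs, the threshold lies between $H-n(L-1)$ and $H$. For transformers, with any data and any smooth loss, removing a few directions per weight matrix leaves no local minimum at which a value or output matrix has nonzero gradient.
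\end{abstract}

\section{Introduction}\label{sec:intro}

Fine-tuning data often teach more than their intended task. A model trained to write insecure code can also adopt a malicious persona \cite{betley}. Gilligan-Lee, Egan, Zhu and O'Riordan \cite{grasp} treat this as a spurious correlation and propose a remedy, GRASP. It takes the top singular pair $(u_l,v_l)$ of a naive weight update at each site $l$, and retrains with $u_lv_l^\top$ projected out of the gradient. The aim is to block new reliance on the persona while keeping what the pretrained model already knows about it.

Their analysis shows that the projection deletes nearly all of the spurious part of a gradient, on the assumption that this part always points the same way. What matters in the end, however, is the trained model, and in a deep network the direction of a gradient depends on the weights. Their experiments show the difference. With a labelled probe, misalignment rose from $1.0\%$ after one epoch to $9.8\%$ after two, which they attribute to the persona being re-encoded. With GRASP it had not returned after three. Does a well-chosen projection prevent relearning, or only postpone it?

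We show that the answer depends on a count. Below a threshold, no choice of directions prevents relearning, even if it is made with full knowledge of the spurious factor. Our contributions are as follows.
\begin{itemize}
\item We identify the threshold for general smooth networks, and determine the worst-case relearning time below it up to logarithms (Theorem~\ref{thm:main}).
\item We compute the threshold exactly for deep linear networks (Theorem~\ref{thm:linear}). There, an unsupervised projection of the least possible size gives the guarantee sought in \cite{grasp}, for the trained model (Theorem~\ref{thm:fix}).
\item We show that the count remains about one direction per neuron in wide nonlinear networks (Theorem~\ref{thm:mlp}), and prove global results for transformers (Theorem~\ref{thm:attention}).
\end{itemize}

\section{Method}\label{sec:method}

We first describe the mechanism in an example. Sections~\ref{sec:threshold} and~\ref{sec:linear} locate the threshold, and Section~\ref{sec:fix} gives an intervention that crosses it.

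\subsection{Relearning: a second-order account}\label{sec:account}

Consider the network with output $w_2^\top w_1$, pretrained at $w_1=w_2=e_1\in\R^d$, and let the data ask for the output $1+s$, where $s>0$ is entirely spurious. Naive training moves only the first coordinate of each layer. GRASP identifies these two coordinates without error and freezes them, and the projected gradient at the pretrained weights is zero.

The output is now $1+x_2^\top x_1$, where $x_1,x_2\in\R^{d-1}$ are the remaining coordinates. On the diagonal $x_1=x_2=x$, gradient flow reads $\dot x=(s-|x|^2)x$. A small perturbation grows at rate $s$ until $|x|^2$ approaches $s$, and the whole correlation is learned. The projection has placed the model at a saddle, and each remaining neuron provides a way down. We will see that this happens even when no neuron is idle and the constraints are chosen to prevent it.

\subsection{Setup}\label{sec:setup}

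Let $\theta_0\in\R^D$ be the pretrained weights, and let a $C^3$ map $F:\R^D\to\R^m$ collect the outputs on the fine-tuning set. Write $J=DF$, and $|\cdot|$ for the Euclidean norm. For a target $y$, which contains both the task and the spurious signal, put
\[
r(\theta)=|F(\theta)-y|,\qquad \cL=\tfrac12r^2,\qquad s=r(\theta_0).
\]
A \emph{projection removing $k$ directions} is the orthogonal projector $P$ onto a subspace $\cV\subseteq\R^D$ of codimension $k$. It is fixed during training, but may couple layers and may depend on $y$. Training is
\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t-\eta\big(P\nabla\cL(\theta_t)+\xi_t\big),
\end{equation}
where the $\xi_t$ are independent and uniform in the ball of radius $\zeta$ in $\cV$, and $\eta,\zeta\in(0,1]$. The noise respects the constraint, so nothing leaks past the projection. The training time to accuracy $\eps$ is $\tau_\eps=\eta\min\{t:r(\theta_t)\le\eps\}$.

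\subsection{The relearning threshold}\label{sec:threshold}

\begin{assumption}[\emph{The data can be fitted}]\label{ass:fit}
$J(\theta_0)$ is onto.
\end{assumption}

\emph{Intuition}: The tangent kernel is nonsingular, so without a projection the error on a nearby target halves in time $O(1)$. Nothing is assumed about $JP$, whose rank the projection is designed to reduce.

For $R\in\R^m$, let $Q_R[\delta,\delta']=\langle R,D^2F(\theta)[\delta,\delta']\rangle$. Write $\ind$ for the largest dimension of a subspace on which a form is negative definite. The \emph{relearning index} is
\begin{equation}\label{eq:index}
\iota(\theta)=\min_{R\ne0}\ \ind\big(Q_R|_{\ker J(\theta)}\big).
\end{equation}
It counts the updates that leave all outputs unchanged to first order, yet move a prescribed output direction at second order.

\begin{theorem}[Relearning threshold]\label{thm:main}
Under Assumption~\ref{ass:fit} there are $c,C>0$, depending only on $F$ and $\theta_0$, such that the following hold for $\eta\le c$.
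\begin{enumerate}[label=(\alph*)]
\item Take any projection removing at most $\iota(\theta_0)$ directions, any target $y$, and any $0<\eps<s$ and $0<p<1$. Put $\Lambda=\log(eD/(\eta\zeta p))$. If $s\Lambda^4\le c$ and $\zeta^2\Lambda^4\le c\eps^3$, then with probability at least $1-p$,
\[
\tau_\eps\le C\Lambda^4/\eps,
\]
and until that time the iterates stay within $C\Lambda^2\sqrt s$ of $\theta_0$.
\item There are a unit vector $R$ and two projections, removing $1$ and $\iota(\theta_0)+1$ directions, with the following property. For $y=F(\theta_0)-sR$, $s\le c$ and $\zeta\le s^2$, every run has $\tau_{s/2}\ge cs^{-1}$ under the first and $\tau_{s/2}\ge cs^{-4/3}$ under the second.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Take $\eps=s/2$ and $\zeta=s^2$. For every $k$ from $1$ to $\iota$, the longest delay that $k$ directions can impose is $\tilde\Theta(1/s)$, and the exponent first changes at $\iota+1$. More accurate identification of the spurious factor cannot lengthen the delay beyond this bound.

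There is also a statement for distant targets and arbitrary losses.

\begin{proposition}[No traps below the threshold]\label{prop:traps}
Let $\ell:\R^m\to\R$ be $C^2$, and let $\theta$ be a local minimum of $\ell\circ F$ on $\theta_0+\cV$. If $J(\theta)$ is onto and $\cV$ has codimension at most $\iota(\theta)$, then $\nabla\ell(F(\theta))=0$. For convex $\ell$, the point $\theta$ is therefore a global minimum of the unconstrained problem.
\end{proposition}

\subsection{One direction per neuron}\label{sec:linear}

Let $\theta=(W_1,\dots,W_L)$ with $L\ge2$, $W_l\in\R^{d_l\times d_{l-1}}$ and $d_0=d_L=q\ge2$. Write $W_{j:i}=W_j\cdots W_i$, with empty products equal to $I$, and take $F(\theta)=W(\theta):=W_{L:1}$. This corresponds to whitened inputs. Other spanning inputs multiply $F$ by an invertible matrix and leave $\iota$ unchanged. Let $H=d_1+\dots+d_{L-1}$ be the number of hidden neurons, and put $N=H-L+1$.

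\begin{theorem}[Exact count]\label{thm:linear}
Suppose that $W^0=W(\theta_0)$ is invertible.
\begin{enumerate}[label=(\alph*)]
\item Assumption~\ref{ass:fit} holds, and $\iota(\theta_0)=N$.
\item If $\cV$ has codimension at most $N$, then every matrix $W^*$ with $\det W^*\det W^0>0$ equals $W(\theta)$ for some $\theta\in\theta_0+\cV$.
\item For unit vectors $u,v$, the least codimension of a subspace $\cV$ such that $u^\top W(\theta)v$ is constant on $\theta_0+\cV$ is
\[
H+1\quad\text{if }u^\top W^0v\ne0,\qquad\qquad N+1\quad\text{if }u^\top W^0v=0.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:linear}. Here the transition is complete. With $N$ directions removed, the network still expresses every invertible map of the same orientation. With $N+1$, it can be confined to a hyperplane forever. GRASP removes $L$ directions, and $L\le N$ once all hidden widths are at least three. In the regime of Theorem~\ref{thm:main}(a) it therefore comes within $\eps$ of the naive solution on every unit input.

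\subsection{Intervention: a projection of the least possible size}\label{sec:fix}

Part (c) gives the price of the goal set in \cite{grasp}, namely keeping a pretrained association without strengthening it. Algorithm~\ref{alg:cut} pays that price. It follows the three stages of GRASP, but takes the singular pair of the end-to-end update. Below the last layer it removes a whole input direction, as in \cite{gpm,nscl}. The rank-one projection of GRASP is kept at the last layer only.

\begin{algorithm}[h]
\caption{Projection of $H+1$ directions}\label{alg:cut}
\begin{algorithmic}[1]
\State Run gradient flow from $\theta_0$ to its limit. Let $(u,v)$ be a top singular pair of $W-W^0$ there.
\State Let $h_l$ be the unit vector along the pretrained activation $W^0_{l:1}v$, for $0\le l<L$.
\State Run gradient flow again from $\theta_0$, replacing the layer gradients $g_l$ by
\Statex \qquad $g_l(I-h_{l-1}h_{l-1}^\top)$ for $l<L$, \qquad $g_L-(u^\top g_Lh_{L-1})\,uh_{L-1}^\top$ for $l=L$.
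\end{algorithmic}
\end{algorithm}

\begin{theorem}[Selective removal in the trained model]\label{thm:fix}
Let the target be $W^*=W^0+\alpha u_Sv_S^\top+\mu_T$, with $\fnorm{W^*-W^0}<\sigma_{\min}(W^0)/2$. Then both flows in Algorithm~\ref{alg:cut} converge exponentially. The second keeps $u^\top Wv$ constant, and its limit $W^\dagger$ satisfies
\[
\fnorm{W^\dagger-(W^0+\mu_T)}\le\sqrt8\,\opnorm{\mu_T}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:fix}. Here $\alpha u_Sv_S^\top$ is the spurious signal and $\mu_T$ is the task. Under the task-complexity condition $\opnorm{\mu_T}\le\fnorm{\mu_T}/\sqrt{r_T}$ of \cite{grasp}, the trained update equals the clean task update up to relative error $\sqrt{8/r_T}$.

\section{Related work}\label{sec:related}

Gradient projection is widely used in continual learning \cite{ogd,gpm,nscl}, and has been analysed for linearised networks \cite{doan}. The selective ablation theorem of \cite{grasp} is likewise first-order. The closest negative result is that of Springer et al.\ \cite{springer}. They show that unconstrained gradient flow, under a curvature-coupling hypothesis, bends into a sensitive subspace early in training, and they argue that first-order defences are therefore fragile. We enforce the constraint exactly, allow every subspace of a given codimension, and follow training until the target is fitted. Merrill and Medley \cite{merrill} observe that an adversary can use the value--output symmetry of attention to evade weight-space audits and projections. In Theorem~\ref{thm:attention}, ordinary training exploits that symmetry. Zhang et al.\ \cite{zhang} count the constraints that protect the units of one ReLU layer with fixed inputs. Lanzillotta and Hofmann \cite{oceans} construct large output-preserving subspaces, including the one we use in Appendix~\ref{app:mlp}. Theorem~\ref{thm:linear}(c) gives the optimal size of such a subspace for one output of a linear network, with coupling between layers allowed.

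The index of a Hessian on the kernel of a Jacobian is a classical criterion for local openness in control theory \cite{sarychev,sachkov}. It explains why nearby solutions exist. Our contributions are its value for neural networks and the time gradient descent needs to find those solutions. The coupling and localisation arguments come from Jin et al.\ \cite{jin17,jin21}. Their general bound gives time $\tilde O(s^{-2})$ when $\eps\asymp s$, and a relative bound on the variation of the Hessian brings this down to the sharp $\tilde O(s^{-1})$. Hessian identities from symmetry appear in \cite{kunin}, and Hessian rank is used for algebraic lower bounds in \cite{mignon}. Unconstrained counterparts of Proposition~\ref{prop:traps} are in \cite{laurent,nguyen}. De Seguins Pazzis \cite{pazzis} studies products of arbitrarily many matrices from one affine space of codimension below $q-1$, whereas Theorem~\ref{thm:linear}(b) fixes the number of factors and constrains them jointly.

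\section{Nonlinear architectures}\label{sec:nonlinear}

We now ask whether the count survives nonlinear activations, and what can be said for the architecture used in \cite{grasp}.

\paragraph{Domain 1: Multilayer perceptrons.}
Let the columns of $A_0$ be $n$ training inputs. Put $Z_l=W_lA_{l-1}$, $A_l=\phi(Z_l)$ and $F=Z_L$, where $\phi$ is $C^3$ and $\phi'$ never vanishes, as for tanh or softplus. The input and output dimensions may differ.

\begin{theorem}[Nonlinear count]\label{thm:mlp}
Suppose that at $\theta_0$ the matrices $A_0,\dots,A_{L-1}$ have rank $n$, and $W_3,\dots,W_L$ have full row rank. Then Assumption~\ref{ass:fit} holds, and
\[
H-n(L-1)\le\iota(\theta_0)\le H.
\]
Removing $H+1$ directions suffices to keep any one output coordinate on one training input constant.
\end{theorem}

The rank conditions are of the kind used in \cite{nguyen}. When the widths are much larger than $n$, the threshold is $(1-o(1))H$.

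\paragraph{Domain 2: Transformers.}
Let value head $j$ have a value matrix $V_j$ with $d\ge2$ rows, and let $O_j$ stack the output blocks that read it. A value bias is treated as a trainable column of $V_j$. We use one property of the architecture: its outputs depend on $(V_j,O_j)$ only through $O_jV_j$. For a scalar function $\psi$ of the outputs, put
\[
M_j(\psi)=V_j(\nabla_{V_j}\psi)^\top.
\]
Its transpose is the \emph{unprojected} gradient with respect to a $d\times d$ matrix inserted between $V_j$ and $O_j$.

Call $\cV$ \emph{light} if, for each $j$, it imposes at most $d-2$ independent constraints on updates supported on $(V_j,O_j)$. GRASP imposes at most two. For $d=128$, every projection that removes at most $63$ directions from each weight matrix separately is light.

\begin{theorem}[Attention heads evade projection]\label{thm:attention}
In (a) and (b), let $\cL$ be any $C^2$ loss of the outputs, on any data.
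\begin{enumerate}[label=(\alph*)]
\item At a local minimum of $\cL$ on $\theta_0+\cV$, with $\cV$ of codimension $k$, at most $k/(d-1)$ heads have $(\nabla_{V_j}\cL,\nabla_{O_j}\cL)\ne0$. If $\cV$ is light, no head does.
\item Let $\cV$ be light, and let $\cL\ge0$ be analytic and definable in the real exponential field. Put $\cL_\lambda=\cL+\frac\lambda2|\theta-\theta_0|^2$ for $\lambda>0$, and fix $B>0$. From almost every start in $\theta_0+\cV$ with $\cL_\lambda\le B$, the projected gradient flow of $\cL_\lambda$ converges. Uniformly over these limits, $\max_j\opnorm{M_j(\cL)}\to0$ as $\lambda\to0$.
\item Suppose that for each $R\ne0$, at least $\omega\ge1$ heads have $M_j(\langle R,F\rangle)\ne0$ at $\theta_0$. Then Assumption~\ref{ass:fit} holds and $\iota(\theta_0)\ge\omega(d-1)$. Moreover, Theorem~\ref{thm:main}(a) holds for every light $\cV$, whatever its codimension.
\end{enumerate}
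\end{theorem}

The proof is in Appendix~\ref{app:attention}. Part (b) covers cross-entropy on a finite dataset with softmax attention, SiLU gates and RMS normalisation with a positive offset. Neither (a) nor (b) needs small updates or a rank condition. By (a), if some change to a value or output matrix would lower the loss to first order by expressing the persona more strongly, then GRASP has not reached a local minimum. This holds even when that change is the forbidden one.

\section{Conclusion}\label{sec:conclusion}

A fixed projection below the relearning index only delays a spurious correlation. In linear and wide nonlinear networks that index is about the number of hidden neurons, and a projection of about that size suffices.

These results have limits. Theorem~\ref{thm:main} is local and its constants are not optimised. Like the derivation in \cite{grasp}, we project updates of the full weight matrices, so LoRA factor dynamics and AdamW are not covered. Outside the linear case, we show that the training signal is relearned, which does not determine behaviour on unrelated prompts. Our theorems are thus consistent with the success of GRASP over a few epochs. They suggest that its explanation lies in the stopping time or in a change of implicit bias.

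\subsection*{AI use statement}
This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

\appendix

\section{Proof of Theorem~\ref{thm:main} (Relearning threshold)}\label{app:main}

Let $\Omega$ be the closed ball of radius $\rho$ about $\theta_0$. Choose $K\ge1$ bounding the operator norms of $DF$, $D^2F$ and $D^3F$ on $\Omega$, and shrink $\rho$ so that $\rho\le1/K$. Since $s\le1$, we have $r\le2$ and $\opnorm{\nabla^2\cL}\le3K^2$ on $\Omega$. Assume $\eta\le1/(10K^2)$.

\subsection{A large gradient or a negative eigenvalue}

\begin{lemma}\label{lem:dichotomy}
There are $\rho,\gamma\in(0,1]$ such that, for every $\cV$ of codimension at most $\iota=\iota(\theta_0)$, every target with $s\le1$, and every $\theta\in\Omega$,
\begin{equation}\label{eq:D}
|P\nabla\cL|^2\ge\gamma r^3\qquad\text{or}\qquad\lambda_{\min}\big(\nabla^2\cL|_\cV\big)\le-\gamma r.
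\end{equation}
\end{lemma}

\begin{proof}
The projector onto $\ker J(\theta)$ is continuous near $\theta_0$. By compactness of the unit sphere in $\R^m$, we can therefore choose $\rho$ and $\gamma_0\in(0,1]$ as follows. For all $\theta\in\Omega$ and unit $R$, we have $|J^\top R|\ge\gamma_0$, and $Q_R[e,e]\le-\gamma_0|e|^2$ on some $\iota$-dimensional subspace $E\subseteq\ker J$.

Assume $r>0$, and put $R=(F-y)/r$ and $w=J^\top R$. As $w\perp E$, the space $E\oplus\Span(w)$ has dimension $\iota+1$. It thus contains a unit vector $x=e+\beta w/|w|\in\cV$, with $e\in E$. Since $\nabla\cL=rw$,
\begin{equation}\label{eq:beta}
|\beta|=\frac{|\langle x,Pw\rangle|}{|w|}\le\frac{|P\nabla\cL|}{\gamma_0r}.
\end{equation}
Also
\[
\nabla^2\cL[x,x]=|Jx|^2+rQ_R[x,x]\le K^2\beta^2-\gamma_0r+4Kr|\beta|.
\]
Take $\gamma=\gamma_0^4/(512K^2)$. If the first alternative fails, then $\beta^2\le\gamma r/\gamma_0^2$. Both positive terms are then at most $\gamma_0r/4$, which gives the second alternative.
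\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:traps}]
Suppose $R=\nabla\ell(F(\theta))\ne0$, and construct $w$, $E$ and $x$ at $\theta$ as above. Stationarity gives $Pw=0$, so $\beta=0$ by the equality in \eqref{eq:beta}. Hence $\nabla^2(\ell\circ F)[x,x]=Q_R[x,x]<0$, a contradiction.
\end{proof}

The rest of the proof of part (a) uses only \eqref{eq:D} and the derivative bounds. Set
\[
\kappa=\frac{\gamma}{2500K^3\Lambda},\qquad a=\Big(\frac{\kappa\gamma}{22\Lambda}\Big)^2.
\]
Since $a$ is a constant multiple of $\Lambda^{-4}$, the hypotheses of part (a), with $c$ small enough, give
\begin{equation}\label{eq:hyp}
\zeta^2\le a\eps^3/32,\qquad 10\sqrt{s/a}\le\rho.
\end{equation}
Let $g_t=P\nabla\cL(\theta_t)$ and $\Phi_t=\cL(\theta_t)-\eta\zeta^2t$. While the iterates lie in $\Omega$, smoothness gives $\cL(\theta_{t+1})\le\cL(\theta_t)-\frac\eta2|g_t|^2+\frac\eta2|\xi_t|^2$. Hence
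\begin{equation}\label{eq:descent}
\Phi_t-\Phi_{t+1}\ge\frac\eta2\big(|g_t|^2+\zeta^2\big)\ge\frac{|\theta_{t+1}-\theta_t|^2}{4\eta},
\end{equation}
and by Cauchy--Schwarz,
\begin{equation}\label{eq:localise}
|\theta_{t+n}-\theta_t|^2\le4\eta n\,(\Phi_t-\Phi_{t+n}).
\end{equation}

\subsection{Escaping a saddle}

The negative eigenvalue has size $r$, whereas the Hessian can change by $\kappa\sqrt r$ over the distance we need to travel. The next proof handles this by bounding the change relative to the Hessian itself.

\begin{lemma}\label{lem:escape}
Let $\bar\theta$ satisfy $r:=r(\bar\theta)>\eps$ and $|P\nabla\cL(\bar\theta)|<\kappa r^{3/2}$. Put $h=\kappa\sqrt r$ and $n=1+\lceil10\Lambda/(\eta\gamma r)\rceil$, and assume that the ball of radius $h$ about $\bar\theta$ lies in $\Omega$. Call a run from $\bar\theta$ \emph{stuck} if its next $n$ iterates stay in this ball. Then $\eta n\le11\Lambda/(\gamma r)$, and a run is stuck with probability at most $p\eta\zeta^2/2$.
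\end{lemma}

\begin{proof}
The bound on $\eta n$ follows from $2\eta\le\Lambda/(\gamma r)$. Bars denote values at $\bar\theta$.

\emph{The outputs barely move.} At an iterate $\theta$ of a stuck run, \eqref{eq:descent} and \eqref{eq:hyp} give $\cL(\theta)-\bar\cL\le\eta n\zeta^2\le\kappa^2r^2$. Therefore
\[
|F(\theta)-\bar F|^2=2(\cL(\theta)-\bar\cL)-2\langle\bar F-y,F(\theta)-\bar F\rangle
\le2\kappa^2r^2+2\kappa r^{3/2}h+Krh^2\le(3K\kappa r)^2.
\]
On a segment joining two such iterates, $F$ differs from its linear interpolant by at most $Kh^2/2$. So $|F-\bar F|\le4K\kappa r$ on the segment.

\emph{A relative bound.} Let $S=\nabla^2\cL(\bar\theta)|_\cV$. Since $\kappa^2\le\gamma$, \eqref{eq:D} shows that its least eigenvalue $-\lambda$ satisfies $\gamma r\le\lambda\le Kr$. Let $e$ be a unit eigenvector for it, and put
\[
B=S+\lambda I\succeq0,\qquad\|x\|_*^2=B[x,x]+Kr|x|^2.
\]
Then $Be=0$ and $\opnorm B\le5K^2$. For $x\in\cV$, both $|\bar Jx|$ and $\sqrt r|x|$ are at most $\|x\|_*$, and $\|x\|_*^2\le7K^2|x|^2$. At a point $\theta$ of one of the segments, $\opnorm{J-\bar J}\le Kh$. So $\Delta=\nabla^2\cL(\theta)|_\cV-S$ satisfies
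\begin{align}
|\Delta[x,x']|&\le Kh\big(|\bar Jx||x'|+|x||\bar Jx'|\big)+\big(K^2h^2+4K^2\kappa r+Krh\big)|x||x'|\notag\\
&\le\nu\|x\|_*\|x'\|_*,\qquad\nu:=9K^2\kappa\le\tfrac15.\label{eq:relative}
\end{align}

\emph{Coupling.} Take two stuck runs whose noises agree, except that the first noise vectors differ by $\omega e$. Let $x_j$ be the difference of their $(j+1)$th iterates. Then $x_0=-\eta\omega e$ and $x_{j+1}=(I-\eta S-\eta\Delta_j)x_j$, where $\Delta_j$ is an average over a segment and so obeys \eqref{eq:relative}. For $\omega\ne0$, write $x_j=-\eta\omega(1+\eta\lambda)^j(e+z_j)$ and $\eta'=\eta/(1+\eta\lambda)$. We obtain
\[
z_0=0,\qquad z_{j+1}=z_j-\eta'\big(Bz_j+\Delta_j(e+z_j)\big).
\]
Put $b_j=B[z_j,z_j]$ and $U_j=\|e\|_*^2+\|z_j\|_*^2=b_j+Kr(1+|z_j|^2)$. The bounds above give
\[
|\Delta_j[z_j,e+z_j]|\le2\nu U_j,\qquad|Bz_j|^2\le5K^2b_j,\qquad|\Delta_j(e+z_j)|^2\le14K^2\nu^2U_j.
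\]
Expanding the square and using $10K^2\eta'\le1$ and $5\nu\le1$,
\[
|z_{j+1}|^2\le|z_j|^2-\eta'b_j+5\eta'\nu U_j\le|z_j|^2+5\eta\nu Kr(1+|z_j|^2).
\]
Thus $1+|z_j|^2\le\exp(5\nu Kr\eta n)\le\exp(1/5)<5/4$, and $|e+z_j|\ge1/2$. It follows that
\[
2\ge2h\ge|x_{n-1}|\ge\tfrac12\eta|\omega|(1+\eta\gamma r)^{n-1}\ge\tfrac12\eta|\omega|\exp(5\Lambda).
\]

\emph{Volume.} Fix all noise vectors but the first. The first vectors that give a stuck run meet each line parallel to $e$ in a set of diameter at most $4\exp(-5\Lambda)/\eta$. For a ball of radius $\zeta$ and dimension at most $D$, the ratio of the volume of a central section to that of the ball is at most $\sqrt D/\zeta$. So the probability is at most $4\sqrt D\exp(-5\Lambda)/(\eta\zeta)\le p\eta\zeta^2/2$.
\end{proof}

\subsection{The upper bound}

Divide the run into epochs, and stop when an epoch would begin with $r\le\eps$. If $|g_t|\ge\kappa r^{3/2}$ at the start of an epoch, it lasts one step. Otherwise it lasts until the first exit from the ball of Lemma~\ref{lem:escape}. If the run is stuck, we stop and declare failure.

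Consider an epoch in $\Omega$ that does not fail. Let it start at residual $r$, last for time $\tau$ (that is, $\tau/\eta$ steps), and take the potential from $\Phi>0$ to $\Phi'$. Then
\begin{equation}\label{eq:drop}
\Phi-\Phi'\ge a\tau r^3\ge a\tau\Phi^{3/2}.
\end{equation}
For an epoch of the first kind this follows from \eqref{eq:descent}. For the second kind, \eqref{eq:localise} gives $\Phi-\Phi'\ge\tau h^2/(4\tau^2)$, and $\tau\le11\Lambda/(\gamma r)$. If also $\Phi'>0$, then convexity of $x^{-1/2}$, concavity of $x^{1/4}$ and \eqref{eq:localise} yield
\begin{equation}\label{eq:telescope}
\tau\le\frac2a\big(\Phi'^{-1/2}-\Phi^{-1/2}\big),\qquad
\text{displacement}\le2\sqrt{\tau(\Phi-\Phi')}\le\frac8{\sqrt a}\big(\Phi^{1/4}-\Phi'^{1/4}\big).
\end{equation}

Let $T=4/(a\eps)$. We claim that whenever an epoch begins at step $t$,
\begin{equation}\label{eq:invariant}
\Phi_t\ge\eps^2/4,\qquad\eta t\le T,\qquad|\theta_t-\theta_0|\le8\sqrt{s/a}.
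\end{equation}
This is true at $t=0$. Suppose it is true up to the start of the current epoch. That epoch lasts for time at most $11\Lambda/(\gamma\eps)\le T$, so throughout it $\eta\zeta^2t\le2T\zeta^2\le\eps^2/4$. As long as the iterates lie in $\Omega$, the inequality $\Phi_t\le\Phi_0$ gives $r(\theta_t)\le2s$, and the next step has length at most $\eta(2Ks+\zeta)\le s$. Since $h\le\sqrt s$, the epoch and its ball stay within $2\sqrt s$ of its starting point, and hence in $\Omega$ by \eqref{eq:hyp}. If another epoch follows, it starts with $r>\eps$, so $\Phi\ge\eps^2/2-\eps^2/4$. Summing \eqref{eq:telescope} over all epochs so far gives the other two parts of \eqref{eq:invariant}.

An epoch can begin at no more than $T/\eta+1\le2/(\eta\zeta^2)$ steps, and whether one begins at step $t$ is determined by the earlier noise. By Lemma~\ref{lem:escape}, failure has probability at most $p$. Otherwise $r\le\eps$ is reached by time $2T=8/(a\eps)$, with all iterates within $10\sqrt{s/a}$ of $\theta_0$. This proves part (a).

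\subsection{The lower bounds}

Evaluate $J$ and $Q_R$ at $\theta_0$, and let the unit vector $R$ attain the minimum in \eqref{eq:index}. Put $w=J^\top R$, and let $E$ be the span of the negative eigenvectors of $Q_R|_{\ker J}$. If $r(\theta_0+\delta)\le s/2$, then $f=F(\theta_0+\delta)-F(\theta_0)$ satisfies
\begin{equation}\label{eq:half}
\langle R,f\rangle\le-s/2,\qquad|f|\le2s.
\end{equation}
For $\cV=w^\perp$ and small $\delta\in\cV$, we have $|\langle R,f\rangle|\le K|\delta|^2/2$. So \eqref{eq:half} is impossible for $|\delta|\le h:=c's^{1/2}$, with $c'$ a small constant.

For $\cV=(E\oplus\Span(w))^\perp$, write $\delta=\delta_0+\delta_1$ with $\delta_0\in\ker J$ and $\delta_1\perp\ker J$. Then $\delta_0\perp E$, so $Q_R[\delta_0,\delta_0]\ge0$. The bound $|f|\le2s$ gives $|\delta_1|=O(|J\delta|)=O(s+|\delta|^2)$. Taylor's theorem now yields
\[
\langle R,f\rangle\ge\tfrac12Q_R[\delta,\delta]-K|\delta|^3\ge-O\big(|\delta|(s+|\delta|^2)\big).
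\]
So \eqref{eq:half} is impossible for $|\delta|\le h:=c's^{1/3}$.

In both cases take $c$ so small that $h\le\rho/2$ and $\eta(2K+1)\le\rho/2$. The first iterate farther than $h$ from $\theta_0$ then lies in $\Omega$. If it occurs at time $\tau$, then \eqref{eq:localise} and $\zeta\le s^2$ give $h^2\le2\tau s^2+4\tau^2s^4$. Hence $\tau\ge h^2/(4s^2)$, which proves part (b). \qed

\section{Proof of Theorem~\ref{thm:linear} (Exact count)}\label{app:linear}

\subsection{Three elementary facts}

\begin{lemma}\label{lem:tools}
\begin{enumerate}[label=(\roman*)]
\item Let $Q$ be a symmetric bilinear form, and $\mathcal A$ a subspace with $Q[\mathcal A,\mathcal A]=0$. If $Q[x,\cdot]\ne0$ for all nonzero $x\in\mathcal A$, then $\ind Q$ and $\ind(-Q)$ are at least $\dim\mathcal A$.
\item If $\cX$ is linear and a $C^2$ function $\psi$ satisfies $\psi(\exp(t\cX)\theta)=\psi(\theta)$ identically, then $D^2\psi[\cX\theta,\delta]=-D\psi[\cX\delta]$.
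\item Suppose $J(\theta_0)$ is onto, $R\ne0$, and $\langle R,F\rangle$ is constant on $\theta_0+\cV$. If $Q_R$ is definite on $E\subseteq\ker J(\theta_0)$, then $\cV$ has codimension at least $\dim E+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The space $\mathcal A$ embeds in the quotient by the radical of $Q$. That quotient has dimension $\ind Q+\ind(-Q)$, and $\mathcal A$ meets each of its definite subspaces trivially. (ii) Differentiate $D\psi(\theta)[\cX\theta]=0$ in the direction $\delta$. (iii) The form $Q_R$ vanishes on $\cV$, so $\cV\cap E=0$. Both spaces lie in the hyperplane $(J^\top R)^\perp$.
\end{proof}

\subsection{The index is at least $N$}

Work at $\theta=\theta_0$. The Jacobian is onto, because $W_{L-1:1}$ is injective and $W_L$ is free. Fix $R\ne0$ and put $\psi=\langle R,W\rangle$, so that $D\psi[\delta]=\sum_l\langle R,W_{L:l+1}\delta_lW_{l-1:1}\rangle$.

Square matrices $X_1,\dots,X_{L-1}$, with $X_0=X_L=0$, act on parameters by $(\cX\delta)_l=X_l\delta_l-\delta_lX_{l-1}$. The map $\exp(t\cX)$ preserves the product. So $\cX\theta\in\ker J$, and Lemma~\ref{lem:tools}(ii) applies. For nonzero vectors $b,c\in\R^q$, set
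\[
b_l=W_{L:l+1}^\top b,\qquad c_l=W_{l:1}c,\qquad\beta=b^\top Wc=b_l^\top c_l,\qquad\mu=(Wc)^\top RW^\top b.
\]
Take $X_l=a_lb_l^\top$ with $a_l\perp b_l$. The tuples $(a_l)$ form a space of dimension $\sum_l(d_l-1)=N$. For two such tuples, $X_lX_l'=0$ and $X_lW_lX'_{l-1}=0$, and likewise with the roles exchanged. Hence $\cX\cX'\theta=0$, and $Q_R$ vanishes on $\mathcal A=\{\cX\theta\}$.

Test against $Y_l=c_le_l^\top$ with arbitrary $e_l\in\R^{d_l}$, setting $a_l$ and $e_l$ to zero for $l\in\{0,L\}$. Multiplying out,
\[
(\cX\cY\theta)_l=\beta\,a_l(W_l^\top e_l-e_{l-1})^\top+\big(e_{l-1}^\top a_{l-1}-e_l^\top W_la_{l-1}\big)c_lb_{l-1}^\top.
\]
With $\alpha_l=W_{L:l+1}a_l$, this gives
\begin{equation}\label{eq:pairing}
Q_R[\cX\theta,\cY\theta]=-\sum_{l=1}^{L-1}e_l^\top\Big[\mu(a_l-W_la_{l-1})+\beta\,W_{l:1}R^\top(\alpha_l-\alpha_{l+1})\Big].
\end{equation}
We choose $b,c$ so that the brackets all vanish only when every $a_l=0$.
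\begin{itemize}
\item If $RW^\top$ is not a multiple of $I$, take $b$ that is not one of its eigenvectors. Since $W$ is invertible, some $c$ has $\beta=0$ and $\mu\ne0$. Vanishing brackets give $a_l=W_la_{l-1}$, so every $a_l=0$.
\item If $RW^\top$ is a multiple of $I$, take $\beta=1$, so that $WR^\top=\mu I$ with $\mu\ne0$. Multiplying the $l$th bracket by $W_{L:l+1}$ gives $2\alpha_l=\alpha_{l-1}+\alpha_{l+1}$. As $\alpha_0=\alpha_L=0$, every $\alpha_l=0$. Again $a_l=W_la_{l-1}$, and every $a_l=0$.
\end{itemize}
So $\dim\mathcal A=N$, and Lemma~\ref{lem:tools}(i), applied on $\ker J$, gives $\iota\ge N$.

\subsection{Holding a correlation fixed}

Take $R=uv^\top$, $b=u$ and $c=v$, so that $\beta=u^\top W^0v$. The $H+1$ constraints
\begin{equation}\label{eq:cut}
\delta_lc_{l-1}=0\quad(l<L),\qquad u^\top\delta_Lc_{L-1}=0
\end{equation}
fix all hidden activations of $v$, and hence fix $u^\top Wv$.

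If $\beta=0$, the first group may be relaxed to $\delta_lc_{l-1}\in\Span(c_l)$. The activations are then only rescaled, so $u^\top Wv$ stays zero. This uses $N+1$ constraints. Lemma~\ref{lem:tools}(iii) now shows that $\iota\le N$, which proves (a). Together with $\iota\ge N$, it also shows that $N+1$ constraints are necessary.

Suppose $\beta\ne0$. Then $\mu=\beta^2$ and $R^\top\alpha_l=v\,b_l^\top a_l=0$. By \eqref{eq:pairing}, the space $\mathcal A$ for this choice of $b,c$ again has dimension $N$ and satisfies the hypotheses of Lemma~\ref{lem:tools}(i). Consider also
\[
\mathcal Z=\Big\{(z_lW_l)_l:z\in\R^L,\ \textstyle\sum_lz_l=0\Big\}\subseteq\ker J.
\]
For $\delta\in\mathcal Z$ we have $\psi(\theta+\delta)=\beta\prod_l(1+z_l)$, so $Q_R[\delta,\delta]=-\beta|z|^2$. Thus $Q_R$ is definite on $\mathcal Z$. Since $b_l^\top X_l=0$,
\[
Q_R[\cX\theta,\delta]=-\sum_lz_l\big(b_l^\top X_lc_l-b_{l-1}^\top X_{l-1}c_{l-1}\big)=0.
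\]
Apply Lemma~\ref{lem:tools}(i) on the $Q_R$-orthogonal complement of $\mathcal Z$ in $\ker J$, which contains $\mathcal A$. Adding $\mathcal Z$, we get a definite subspace of dimension $N+L-1=H$. By Lemma~\ref{lem:tools}(iii), $H+1$ constraints are necessary. This proves (c).

\subsection{Every map of the same orientation is realised}

We first show that every target close enough to $W^0$ is attained exactly, uniformly over $\cV$ of codimension at most $N$. The argument of Appendix~\ref{app:main} applies from any start within $\rho/2$ of $\theta_0$, using a ball of radius $\rho/2$. Use it repeatedly with $\eps=s_j/2$, $\zeta=s_j^2$ and $p=1/2$, where $s_j>0$ is the current residual. Each use yields a point of $\theta_0+\cV$ with $s_{j+1}\le s_j/2$, at distance $O(\sqrt{s_j}\log^2(D/s_j))$ from the last. For small $s_0$ these distances sum to less than $\rho/2$, so the points converge to an exact solution.

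Now take any tuple with invertible product. Each $\R^{d_l}$ splits as $\operatorname{im}W_{l:1}\oplus\ker W_{L:l+1}$, and the layers respect this splitting. Use the columns of $W_{l:1}$ as a basis of the first summand, which leaves the input basis unchanged. Then $W_l=I_q\oplus W_l'$. Up to changes of basis, there are only finitely many chains of linear maps $(W_l')$ with given dimensions \cite{gabriel}. So there are finitely many normal forms, each with product $I$.

Changes of basis act linearly on parameters and preserve codimension. Applying the local statement to each normal form gives a single neighbourhood $\mathcal U$ of $I$ in $\mathrm{GL}_q(\R)$ such that
\[
W(\theta+\cV)\supseteq W(\theta)\,\mathcal U
\]
whenever $W(\theta)$ is invertible and $\cV$ has codimension at most $N$. By iteration, $W(\theta_0+\cV)\supseteq W^0\mathcal U^j$ for every $j$. The powers of $\mathcal U$ cover the connected group of matrices with positive determinant, which proves (b). \qed

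\section{Proof of Theorem~\ref{thm:fix} (Selective removal)}\label{app:fix}

Put $\Delta=W^*-W^0$, $s=\fnorm\Delta$ and $\sigma_0=\sigma_{\min}(W^0)-2s>0$. We treat both flows together. For the first, let $\cV$ be the whole space and $\widehat W=W^*$. For the second, $\cV$ is given by \eqref{eq:cut}, so $u^\top Wv$ is constant, and we let $\widehat W=W^*-(u^\top\Delta v)uv^\top$.

Write $G=W-\widehat W$ and $e=\fnorm G$. In the second case $u^\top Gv=0$ on $\theta_0+\cV$. So in both cases $\cL=e^2/2+\text{const}$ on $\theta_0+\cV$. Along the flow, $e\le s$, and hence $\sigma_{\min}(W)\ge\sigma_0$.

Let $\delta$ change only the last layer, by $\delta_L=GW^{-1}W_L$. Then $\delta_LW_{L-1:1}=G$. This shows that $\delta\in\cV$ and $D\cL[\delta]=e^2$, and therefore
\[
|P\nabla\cL|\ge\sigma_0e/\opnorm{W_L}.
\]
Let $\ell(t)$ be the arc length of the flow and $w_0=\opnorm{W^0_L}$. While $e>0$,
\[
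\dot e=-|P\nabla\cL|^2/e\le-\sigma_0\dot\ell/(w_0+\ell).
\]
Integration gives $w_0+\ell\le w_0\exp(s/\sigma_0)$. So the weights stay bounded, and $\dot e\le-\sigma_0^2e/(w_0+\ell)^2$ gives exponential convergence to $\widehat W$.

The first flow thus returns $W^*$, and the second returns $W^\dagger=W^0+\Delta-\sigma_1(\Delta)uv^\top$. The error
\[
W^\dagger-W^0-\mu_T=\alpha u_Sv_S^\top-\sigma_1(\Delta)uv^\top
\]
has rank at most two. Its operator norm is at most $\sigma_2(\Delta)+\opnorm{\mu_T}$, which is at most $2\opnorm{\mu_T}$ by Weyl's inequality. \qed

\section{Proof of Theorem~\ref{thm:mlp} (Nonlinear count)}\label{app:mlp}

A direction $\delta'$ produces the first-order changes $\dot Z_l=\delta_l'A_{l-1}+W_l\dot A_{l-1}$ and $\dot A_l=\phi'(Z_l)\odot\dot Z_l$. Each $A_{l-1}$ has full column rank and $\phi'\ne0$, so $\dot A_1,\dots,\dot A_{L-1}$ and $\dot Z_L$ can be prescribed independently. In particular $J$ is onto, and the $\dot A_l$ remain arbitrary on $\ker J$.

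Fix $R\ne0$, and let $G_l$ be the gradient of $\psi=\langle R,F\rangle$ with respect to $Z_l$. Then $G_L=R$ and $G_l=\phi'(Z_l)\odot(W_{l+1}^\top G_{l+1})$, so $G_l\ne0$ for $l\ge2$. Let $g_l$ be a nonzero column of $G_l$. Let $\mathcal A$ consist of the directions with
\[
\delta_1=0,\qquad\delta_l=g_la_{l-1}^\top,\qquad a_{l-1}^\top A_{l-1}=0\qquad(2\le l\le L).
\]
It has dimension $H-n(L-1)$. Every preactivation is constant on $\theta_0+\mathcal A$, so $\mathcal A\subseteq\ker J$ and $Q_R[\mathcal A,\mathcal A]=0$. Differentiate $D\psi[\delta]=\sum_l\langle G_l,\delta_lA_{l-1}\rangle$ along $\delta'$. Since $\delta_lA_{l-1}=0$,
\[
Q_R[\delta,\delta']=\sum_{l=2}^La_{l-1}^\top\dot A_{l-1}G_l^\top g_l.
\]
As $G_l^\top g_l\ne0$, this vanishes for all $\delta'\in\ker J$ only if $\delta=0$. Lemma~\ref{lem:tools}(i) gives the lower bound.

For the upper bound, impose \eqref{eq:cut} with $c_l$ the activation of one training input and $u$ a coordinate vector. These $H+1$ constraints fix that output, and Lemma~\ref{lem:tools}(iii) gives $\iota\le H$. \qed

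\section{Proof of Theorem~\ref{thm:attention} (Attention heads)}\label{app:attention}

Given $d\times d$ matrices $X_j$, let $\cX$ send $(V_j,O_j)$ to $(X_jV_j,-O_jX_j)$ and all other parameters to zero. The outputs are invariant under $\exp(t\cX)$.

\paragraph{Part (a).}
If $\nabla_{O_j}\cL\ne0$, choose $b$ with $(\nabla_{O_j}\cL)b\ne0$, and let $X_j=ab^\top$ with $a\perp b$. For $\delta$ supported on $O_j$, Lemma~\ref{lem:tools}(ii) gives
\[
\nabla^2\cL[\cX\theta,\delta]=\big((\nabla_{O_j}\cL)b\big)^\top\delta\,a.
\]
If only $\nabla_{V_j}\cL\ne0$, choose $b$ with $(\nabla_{V_j}\cL)^\top b\ne0$, and let $X_j=ba^\top$ with $a\perp b$. For $\delta$ supported on $V_j$, the pairing is $-a^\top\delta\,(\nabla_{V_j}\cL)^\top b$. In each case it is a nonzero functional of $\delta$ when $a\ne0$.

The product of any two matrices in either family is zero, so $\cX\cX'\theta=0$. By Lemma~\ref{lem:tools}(i), the Hessian has index at least $d-1$ times the number of heads with nonzero gradient. At a local minimum on $\theta_0+\cV$, this index is at most $k$. The same argument on the parameters of a single such head gives a negative definite subspace of dimension $d-1$ there. A light $\cV$ meets it nontrivially, which is impossible at a local minimum.

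\medskip
Parts (b) and (c) need a quantitative version.

\begin{lemma}\label{lem:square}
For every nonzero real $d\times d$ matrix $M$, there is a $(d-1)$-dimensional space of matrices on which $\tr(MX^2)\ge\opnorm M\fnorm X^2/121$.
\end{lemma}

\begin{proof}
Scale so that $\opnorm M=1$. Suppose that $b^\top Mc\ge1/5$ for some orthonormal $b,c$. For $a\perp b$, let $X=ab^\top+ca^\top/10$. Then $\fnorm X\le1.1|a|$, and
\[
\tr(MX^2)=\tfrac1{10}|a|^2b^\top Mc+\tfrac1{100}(a^\top c)(a^\top Mc)\ge|a|^2/100.
\]
Otherwise $|b^\top Mc|<1/5$ for all orthonormal $b,c$, and the same holds for the symmetric and skew parts of $M$. The skew part then has norm below $1/5$. Testing the symmetric part on the normalised sum and difference of two extreme eigenvectors shows that its spectrum lies within $1/5$ of some number $m_0$. So $\opnorm{M-m_0I}<2/5$ and $|m_0|>3/5$. Fix a unit vector $b$, and let $X=ab^\top+\operatorname{sign}(m_0)ba^\top$ with $a\perp b$. Then $m_0\tr(X^2)=|m_0|\fnorm X^2$, so $\tr(MX^2)\ge\fnorm X^2/5$.
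\end{proof}

At $\theta+t\cX\theta$, the $j$th product is $O_j(I-t^2X_j^2)V_j$. So for any $C^2$ function $\psi$ of the outputs,
\begin{equation}\label{eq:gauge}
\nabla^2\psi[\cX\theta,\cX\theta]=-2\sum_j\tr\big(M_j(\psi)X_j^2\big).
\end{equation}
If only $X_j$ is nonzero, then $|\cX\theta|\le|\theta|\fnorm{X_j}$. For light $\cV$, some nonzero $X_j$ in the space of Lemma~\ref{lem:square} has $\cX\theta\in\cV$. Whenever $M_j(\cL)\ne0$, it follows that
\begin{equation}\label{eq:light}
\lambda_{\min}\big(\nabla^2\cL|_\cV\big)\le-\frac{\opnorm{M_j(\cL)}}{61\,|\theta|^2}.
\end{equation}

\paragraph{Part (b).}
We use three standard results.
\begin{itemize}
\item A bounded gradient trajectory of an analytic function converges to a critical point \cite{absil}.
\item For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus above one form a null set \cite{lee}.
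\item The real exponential field is o-minimal \cite{wilkie}. So definable subsets of $\R$ are finite unions of points and intervals, and a definable family of nonempty sets indexed by an interval has a piecewise $C^1$ selection, with finitely many pieces \cite{dries}.
\end{itemize}
Since $\cL_\lambda$ is coercive, the flow converges. Apply the second result to its time-one map. For almost every start, the limit $\theta$ satisfies $\nabla^2\cL|_\cV\succeq-\lambda I$. By \eqref{eq:light}, $\opnorm{M_j(\cL)}\le61\lambda|\theta|^2$.

It remains to show that $\lambda|\theta-\theta_0|^2\to0$, uniformly over the critical points of $\cL_\lambda$ on $\theta_0+\cV$ with $\cL_\lambda\le B$. If not, the third result gives $c_0>0$ and a $C^1$ curve $\theta(\lambda)$ of such points, on an interval $(0,\lambda_0)$, with $\lambda|\theta(\lambda)-\theta_0|^2\ge c_0$. By criticality,
\[
\frac{d}{d\lambda}\cL_\lambda(\theta(\lambda))=\tfrac12|\theta(\lambda)-\theta_0|^2\ge\frac{c_0}{2\lambda}.
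\]
The right side is not integrable at $0$, which contradicts $0\le\cL_\lambda\le B$.

\paragraph{Part (c).}
The hypothesis gives $J^\top R\ne0$ for $R\ne0$, so $J$ is onto. The directions $\cX\theta$ lie in $\ker J$. Applying \eqref{eq:gauge} and Lemma~\ref{lem:square} to $\psi=\langle R,F\rangle$ on $\omega$ heads gives $\iota\ge\omega(d-1)$.

By compactness, $\max_j\opnorm{M_j(\langle R,F\rangle)}$ has a positive lower bound over unit $R$ and $\theta$ in a small ball about $\theta_0$. For the squared loss, $M_j(\cL)=rM_j(\langle R,F\rangle)$, with $R$ held fixed at the current value of $(F-y)/r$. So \eqref{eq:light} gives \eqref{eq:D} on that ball, with one constant $\gamma$ for all light $\cV$. This is all that the proof of Theorem~\ref{thm:main}(a) requires of $\cV$. \qed

\end{document}
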